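# Partially Supervised EM Can Need a Number of Iterations Exponential in the Vocabulary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Lee, Yu and Li (2002) classify text from positive and mixed documents by running a few iterations of two-class naive Bayes EM. This paper asks how many iterations can be needed. For every η > 0 and every large n, we construct a noiseless distribution with O(log n) words and documents of bounded length. On independent samples of n positive and n mixed documents, with high probability, EM labels almost everything positive for n^{1−η} iterations, and later becomes almost perfect. This happens with or without spy documents. Each of these iterations reverses a confident label, which can happen in at most O(n log n) iterations on any corpus of this size. We also show that predicting whether EM ends at a good classifier is PSPACE-hard when document multiplicities are written in binary. The distributions are worst-case ones, and are not themselves naive Bayes mixtures.

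## 1. Introduction

In *partially supervised classification*, a learner receives a set P of positive documents and a set M of mixed documents, and no document is labeled negative. Liu et al. (2002) made two contributions to this problem. They proved that, in the noiseless case, a constrained optimization learns a class of VC-dimension d to error ε from O((d/ε) ln(1/ε)) documents. Since that optimization looked hard, they also proposed two procedures based on naive Bayes and EM, called I-EM and S-EM. In their experiments S-EM needed six scans of the data, and a heuristic rule chose one of its iterates as the final classifier.

It is natural to ask whether the experimental finding can be made into a guarantee under the assumptions of the theorem. EM may reach a poor local maximum, so the guarantee would have to be conditional: *when EM does reach a good classifier, one of its early iterates is already reasonably good.*

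We show that no such guarantee holds, even if a single keyword determines the class. There are two main results.

- EM can take a number of iterations exponential in the vocabulary size, and almost linear in the number of documents, before it produces its first useful classifier. No rule for selecting among earlier iterates can help.
- Two-class naive Bayes EM can carry out any computation that uses linear space. Unless P = PSPACE, its eventual labels cannot be found in time polynomial in the number of distinct documents and the logarithm of the corpus size.

The results concern soft labels, Laplace smoothing and the prescribed initializations. The sequence of labels in our construction does not change when the frequency of each document is altered by its own bounded factor. This is why it survives random sampling and the random choice of spies.

## 2. Related Work

EM (Dempster et al., 1977) was applied to text with unlabeled documents in (Nigam et al., 1998). That unlabeled data can increase the error of a misspecified model is shown in (Cozman et al., 2003). Lower bounds on the sample sizes in the theorem of Liu et al. are given in (Mansouri & Ben-David, 2025). These works do not give lower bounds on the number of iterations.

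For balanced mixtures of two Gaussians with known covariance, EM can be very fast (Daskalakis et al., 2017). When the two components coincide, it can take about √n iterations (Dwivedi et al., 2020). A recent preprint (arXiv:2612.34252) exhibits a saddle point of a Gaussian mixture from which the linearized EM dynamics escape in time exponential in the squared separation. In these examples EM is slow because it takes small steps. In ours, every step moves some posterior almost from 0 to 1 or back.

The closest results concern the k-means method, a hard-label relative of EM. It can take exponentially many iterations (Vattani, 2011), also for Bregman divergences (Manthey & Röglin, 2013), and computing its outcome is PSPACE-complete (Roughgarden & Wang, 2016). These constructions use a growing number of clusters and chosen initial centers. For two clusters, a lower bound linear in the number of distinct points is given in (Har-Peled & Sadri, 2005). Our bound uses two classes and is exponential in the number of distinct documents. We know of no earlier exponential sequence of label changes, or PSPACE-hardness result, for EM with two components.

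Three ideas are borrowed. The use of widely separated weights and an exponential clock to compute inside a system with a monotone energy comes from symmetric threshold networks (Goles & Olivos, 1981; Orponen, 1996). A gadget that repeatedly restarts a smaller gadget appears in (Vattani, 2011). Replacing negation by two complementary copies of a circuit is due to (Goldschlager, 1977). The new part is a realization of such networks by word counts, using only their orders of magnitude.

## 3. Theoretical Limits of Partially Supervised EM

A document x is a bag of words from a vocabulary V, and N(w,x) counts the occurrences of w in x. Let D be a distribution of labeled documents (X,Y), with Y ∈ {0,1} and ν = Pr[Y=1]. The sets P and M consist of n₁ and n₂ independent draws from D_{X|Y=1} and D_X. The error of f is Pr_D[f(X) ≠ Y].

An EM iteration starts from a value q_x ∈ [0,1] for each document of P and M, with q_x = 1 on P. It computes

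$$S_1(w)=1+\sum_x N(w,x)q_x,\qquad S_0(w)=1+\sum_x N(w,x)(1-q_x),\qquad S_c=\sum_w S_c(w),$$

$$\lambda(w)=\ln\frac{S_1(w)/S_1}{S_0(w)/S_0},\qquad \lambda_0=\ln\frac{\sum_x q_x}{\sum_x(1-q_x)}.$$

The *score* of x is λ₀ + Σ_w N(w,x)λ(w). The classifier labels x positive when its score is positive. For x in M, the value q_x is replaced by the posterior 1/(1+e^{−score}). We write f_t and q^t for the classifier and the posteriors of iteration t ≥ 1.

**I-EM** starts with q⁰ = 0 on M.

**S-EM** first moves a random tenth of P, the *spies*, into M and runs I-EM. It chooses a threshold from the posteriors of the spies, returns the spies to P, and starts EM again. Documents of M whose posterior was below the threshold receive q⁰ = 0. The other documents of M are left out when the first classifier is built. We allow any positive number of iterations in the first run, and any threshold that is at least the smallest spy posterior. For S-EM, f_t refers to the second run.

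All proofs are in the appendix. The constants are large, and we make no attempt to reduce them.

### 3.1 The Number of Iterations

**Theorem 1** *Fix η, δ, ν ∈ (0,1) and κ ≥ 1. There is a constant C such that for every T ≥ 2 there are a distribution D and an integer T\* > T with the following properties. The vocabulary and the support of D have size at most C ln T. Every document has length at most C. A document is positive exactly when it contains one particular word, and Pr[Y=1] = ν.*

*If n ≥ CT^{1+η} and n ≤ n₁, n₂ ≤ κn, then with probability at least 1−δ, for both I-EM and S-EM:*

1. *f_t has error at least 1−ν−δ for every t < T\*;*
2. *f_t has error at most δ for every t ≥ T\*;*
3. *for every 1 ≤ t < T\*, some x in M has |q_x^{t+1} − q_x^t| ≥ 1−δ.*

*For a second distribution, the same holds with the error bounds in 1 and 2 exchanged.*

The error 1−ν is that of labeling every document positive. Since the target is a thresholded linear function, Theorem 1 of Liu et al. learns it to any fixed accuracy from O(ln T) documents.

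For large n we can take T ≥ n^{1−η}. With one scan per iteration, EM then reads n^{2−η} documents before it becomes useful. By part 3, a test that stops EM when all posteriors have settled does not stop it earlier. For that test the exponent is optimal, by the standard argument that EM increases the likelihood (Neal & Hinton, 1998).

**Proposition 2** *Let R be the number of documents in P and M, plus their total length, plus 2|V|. Suppose that both classes are nonempty at the start. For any γ > 0, at most R ln R/(2γ²) values of t ≥ 1 have max_x |q_x^{t+1} − q_x^t| ≥ γ.*

### 3.2 Predicting the Final Classifier

One might hope to skip the intermediate iterations. A *frequency table* lists the distinct documents together with their multiplicities in P and M, written in binary.

**Theorem 3** *For every δ ∈ (0,1/4) there is a constant C for which the following promise problem is PSPACE-hard. The input is a frequency table of documents of length at most C, whose labels are determined by one given word. The task is to decide whether the fraction of M misclassified by I-EM is at most δ at all sufficiently late iterations, or at least 1/2−δ at all iterations. On the instances of the reduction, S-EM has the same outcome with probability at least 1−δ over the spies.*

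## 4. The Proposed Construction

We use documents as gates and shared words as wires. A frequent document can control a rare one, because it dominates the counts of a word that they share.

A long computation also needs information to pass in the other direction, and the logarithm in λ makes this possible. While a frequent document is confidently negative, it adds almost nothing to the *positive* counts of its words. A rare document can then multiply one of these counts by a large factor and turn the frequent document positive. After that the frequent document sustains the count itself, until a still more frequent document resets it.

### 4.1 Graded Networks

A *network* is a finite set of gates. Gate g has a value σ_g(t) ∈ {0,1}, and σ_g(1) = 0. A *literal* is a gate g or its complement ḡ. Each gate has a set of *triggers* and a set of *guards*. It has value 1 at time t+1 exactly when, at time t, some trigger and all guards have value 1.

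Triggers and guards are literals of other gates, except that g may be its own trigger. In that case g is called a *latch*. Copying, AND and OR are special cases of gates that are not latches.

Let deg(g) be one plus the number of occurrences of g and ḡ as inputs of other gates. Give each gate a weight m(g) = m(ḡ) > 0. For integers K, H ≥ 1, the network is *(K,H)-graded* if the following hold.

- **(G1)** m(u) ≥ K² deg(g) m(g) whenever u is a guard of g, or u is a trigger of g and g is not a latch.
- **(G2)** K^{−H} ≤ m(u)/m(g) ≤ K^H for every input u of g. Also deg(g), the number of triggers of g and the number of guards of g are each at most K^H.
- **(G3)** There is an *output* gate o of weight 1 that no other gate reads. The other gates have total weight at most 1/K.

When K ≥ 3 and H ≥ 2, condition (G3) can be arranged by attaching a *ladder* to a chosen gate. This is a chain of latches without guards, each triggered by its predecessor and K² times as heavy. We end the chain at the first latch whose weight is at least 2K times the total weight of the original network. We call this latch o, and rescale so that m(o) = 1. If the chosen gate is ever on, then o later turns on and stays on. Otherwise o stays off.

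### 4.2 Step 1: Building a Clock

Fix integers b ≥ 2 and k ≥ 1. Level i of the clock will run level i−1 exactly b times. Level 0 has a gate z_{0,0} that copies start₀, and a gate done₀ that copies z_{0,0}. For 1 ≤ i ≤ k, level i has the gates in Table 1, where W_i = (K⁹b)^i.

| Gate | Rule | Weight |
|---|---|---|
| z_{i,0} | copies start_i | W_i K^{−3} |
| z_{i,j}, 1 ≤ j ≤ 2b | latch with trigger y_{i,j} and guard start_i | W_i K^{−3} |
| y_{i,j}, j odd | z_{i,j−1} AND done_{i−1} | W_{i−1}K^{−9}/b |
| y_{i,j}, j even | z_{i,j−1} AND NOT done_{i−1} | W_{i−1}K^{−9}/b |
| p_{i,j}, j odd | z_{i,j−1} AND NOT z_{i,j} | W_i K^{−6} |
| start_{i−1} | OR of the gates p_{i,j} | W_{i−1} |
| done_i | copies z_{i,2b} | W_i K^{−6}/b |

*Table 1. Level i of the clock. The weights of z_{i,0} and done_i also apply to i = 0.*

The literal start_k is the complement of a gate of weight W_k with no inputs, so it always equals 1.

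Suppose that K ≥ 5 and b ≤ K^h for an integer h. The start and done gates have degree at most Kb, and the other gates have degree at most K. Condition (G1) can now be read from the table. The largest ratio of weights along a wire is K^{15}b², between z_{i,j} and y_{i,j}. Hence (G2) holds with H = 15+2h.

Let *block i* consist of levels 0 to i. Its only outside input is start_i. If all its gates are 0, they stay 0 while start_i is 0. Put τ₀ = 2 and τ_i = 2 + b(τ_{i−1}+10), so that τ_i ≥ b^i.

**Lemma 4** *Suppose that block i is zero at time t₀, and that start_i = 1 for t₀ ≤ t < t₁, where t₀+τ_i ≤ t₁ ≤ ∞. Then done_i first turns on at time t₀+τ_i and stays on through time t₁+1. If t₁ is finite and start_i = 0 at times t₁ and t₁+1, the block is zero at time t₁+2. For i ≥ 1, the gates p_{i,1}, p_{i,3}, … are on one after another during this run, each for τ_{i−1}+4 steps, with gaps of six steps.*

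### 4.3 Step 2: Turning a Network into Documents

Take a (K,H)-graded network and an integer β ≥ 2, which will be the tolerance on frequencies. Put

$$J=3H+2,\qquad \ell_g=4J\deg(g),\qquad L=4J(2J^2+4)K^H,$$

and let Λ be a large integer. Each gate g has four words a_g, ā_g, e_g, ē_g. There are six further words: *up*, *down*, *hold*, *tag*, ⊕ and ⊖. A document has true label 1 exactly when it contains *tag*.

**Gate documents.** Each gate g has two documents of weight m(g).

- The document x_g has 2ℓ_g copies of a_g, 2Jℓ_g copies of e_g, (2J²−2J+1)ℓ_g copies of *down*, and one copy of *hold*.
- The document x_ḡ has 2ℓ_g copies of ā_g, 2Jℓ_g copies of ē_g, and (2J²−2J+1)ℓ_g copies of *up*.

We then add the wires. For each trigger u ≠ g of g, we add one a_g to x_u and one ā_g to x_ū. For each guard u of g, we add one e_g to x_u and one ē_g to x_ū. Both documents of g then have length at most (2J²+4)ℓ_g ≤ L.

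Of the two documents of the output gate we keep only one, which we call B. Either choice is allowed.

**Carriers.** Put μ_g = K deg(g) m(g). Put α_g = K^{−H−1}m(g) if g is a latch, and α_g = μ_g otherwise. Table 2 gives each listed word a background count in each class, called its *supply*.

| Word | Supply in class 1 | Supply in class 0 |
|---|---|---|
| a_g | α_g | K^J α_g |
| ā_g | K^J α_g | α_g |
| e_g | K^J μ_g | μ_g |
| ē_g | μ_g | K^J μ_g |
| *up* | 2LK | 2L |
| *down* | 2L | 2LK |
| *hold* | Λ^{−2L} | none |

*Table 2. Supplies.*

For each supply s of a word w there is a *carrier* document of weight s/Λ with Λ copies of w. A carrier for class 1 also has Λ² copies of ⊕ and one *tag*. A carrier for class 0 also has Λ² copies of ⊖.

**Three further documents.**

- The document A has weight 1. It has Λ copies of ⊕ and one *tag*.
- The document Z₁ has weight 1/K. It has Λ² copies of ⊕ and K copies of *hold*.
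- The document Z₀ has weight 1/K. It has 100β²Λ² copies of ⊖ and K copies of *hold*.

The documents A and B carry almost all the weight, while Z₀ and Z₁ contain almost all the word occurrences. Although Z₁ is negative, EM moves it to class 1 at once. From then on S₁ and S₀ have the same order. The first iteration, in which they do not, serves to initialize the network.

Write m(x) for the weight of a document. Call (P,M) *β-typical* if, for some n > 0, every document x occurs between n·m(x)/β and βn·m(x) times in M, every positive document does so in P, and nothing else occurs. Call a start *admissible* if q⁰ = 0 on M, except that any documents of M containing ⊕ may be left out when f₁ is built.

**Lemma 5** *Let K be large enough in terms of β and H, and let Λ be large enough in terms of β, H and K. Then, for every (K,H)-graded network, the documents other than A and B have total weight at most 5/K. Moreover, for every β-typical corpus, every admissible start and every t ≥ 1:*

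1. *each gate document x_u has f_t(x_u) = σ_u(t), and its posterior is within 1/K of this value;*
2. *each document containing ⊕ has a positive score, larger than the score of every document without ⊕.*

The bounds on K and Λ do not depend on the size of the network, so neither do the document lengths.

## 5. Conclusions

Independent sampling and a noiseless linear target make partially supervised classification easy statistically, but they do not make I-EM or S-EM fast. On samples of size n with bounded document length, these procedures can need n^{1−η} iterations with only O(log n) words. This nearly meets the O(n log n) limit on iterations that substantially change a posterior. A guarantee that a few scans suffice must therefore use further properties of text. Our examples have strongly dependent words and very unequal document lengths. We leave open whether such behavior is possible when the data come from a two-class naive Bayes model.

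## References

Cozman, F., Cohen, I., & Cirelo, M. (2003). Semi-supervised learning of mixture models. *ICML*.

Daskalakis, C., Tzamos, C., & Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. *COLT*.

Dempster, A., Laird, N., & Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M., Jordan, M., & Yu, B. (2020). Singularity, misspecification and the convergence rate of EM. *Annals of Statistics*, 48.

*Global convergence of EM for univariate Gaussian mixtures with free weights* (2026). arXiv:2612.34252.

Goldschlager, L. (1977). The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9.

Goles, E., & Olivos, J. (1981). The convergence of symmetric threshold automata. *Information and Control*, 51.

Har-Peled, S., & Sadri, B. (2005). How fast is the k-means method? *Algorithmica*, 41.

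Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Liu, B., Lee, W. S., Yu, P. S., & Li, X. (2002). Partially supervised classification of text documents. *ICML*.

Mansouri, F., & Ben-David, S. (2025). Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354.

Manthey, B., & Röglin, H. (2013). Worst-case and smoothed analysis of k-means clustering with Bregman divergences. *Journal of Computational Geometry*, 4.

Neal, R., & Hinton, G. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. *Learning in Graphical Models*.

Nigam, K., McCallum, A., Thrun, S., & Mitchell, T. (1998). Learning to classify text from labeled and unlabeled documents. *AAAI*.

Orponen, P. (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 8.

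Roughgarden, T., & Wang, J. (2016). The complexity of the k-means method. *ESA*.

Vattani, A. (2011). k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45.

## 6. Appendix

**Lemma 6** (Chernoff bound; see Hoeffding, 1963) *If X is binomial or hypergeometric with mean μ, then Pr[X ∉ [μ/2, 2μ]] ≤ 2e^{−μ/8}.*

**Proof.** (Lemma 4) For i = 0 the block is a delay of two steps. Let i ≥ 1, write τ = τ_{i−1}, and drop the first index of z, y and p. The gate z₀ turns on at time t₀+1. While start_i is on, no z gate turns off.

Let j be odd. Suppose that z_{j−1} turns on at time t, and that the later z and y gates, all p gates, start_{i−1} and block i−1 are zero at that time. This holds for j = 1. The rules and the induction hypothesis give the following events.

| Time | Event |
|---|---|
| t+1 | p_j turns on |
| t+2 | start_{i−1} turns on |
| t+τ+2 | done_{i−1} turns on |
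| t+τ+3 | y_j turns on |
| t+τ+4 | z_j turns on |
| t+τ+5 | p_j turns off |
| t+τ+6 | start_{i−1} turns off |
| t+τ+8 | done_{i−1} turns off, and block i−1 is zero |
| t+τ+9 | y_{j+1} turns on |
| t+τ+10 | z_{j+1} turns on |

Earlier y gates may change during this period, but their latches are already on. Later y gates stay off, because the z gates they read are off. So the supposition holds for j+2 at time t+τ+10.

After b such rounds all z gates are on, and done_i follows at time t₀+τ_i. All p gates, start_{i−1} and block i−1 then remain zero. If start_i is off at times t₁ and t₁+1, all z gates turn off together at time t₁+1, so no p gate turns on. The y gates and done_i are off at time t₁+2. □

**Proof.** (Lemma 5) Constants in O and Θ depend only on β. Constants in O_K and Θ_K may also depend on K and H. None depends on Λ, n or the network. We assume K ≥ 8J².

The *intended label* at time t is σ_u(t) for x_u, 1 for a document containing ⊕, and 0 for a document containing ⊖. We prove the following by induction.

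> (I_t) Under f_t, every document has a score of the intended sign and of absolute value at least J ln K.

This puts every posterior within K^{−J} of its intended label, and so gives part 1. Part 2 is proved along the way.

*(a) Sizes.* The *load* of a document x on a word w is m(x)N(w,x). The load of x_g on a_g or e_g is at most

$$2J\ell_g\,m(g)=8J^2\deg(g)\,m(g)\le\mu_g, \tag{1}$$

and the same holds for x_ḡ on ā_g or ē_g. By (G1) and (G2),

$$m(u)\ge K\mu_g\ \text{ for each guard } u \text{ of } g,\qquad m(u)\ge K\alpha_g\ \text{ for each trigger } u \text{ of } g. \tag{2}$$

By (G2) and (1), the total load of the gate documents on any of the four words of g is at most

$$2K^{2H}m(g)\le K^J\alpha_g\le K^J\mu_g. \tag{3}$$

The gate documents have total weight at most 2. Their load on *up* or *down* is therefore at most 2L.

Each supply of a word of g is at most K^{J+H+1}m(g), so all the supplies sum to O_K(1). For large Λ the carriers thus have total weight at most 1/K. Adding 2/K for the gate documents other than B, and 2/K for Z₀ and Z₁, gives the bound 5/K. It also follows that the documents other than Z₀ and Z₁ contain O_K(nΛ) word occurrences in all.

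Every document occurs at least once, so βn·m(x) ≥ 1. Hence the smoothing term 1 is O(n), and is O(ns) for every supply s. Let W_P be the total length of P. Every word except ⊖ occurs in P, so |V| ≤ 1+W_P = O_K(nΛ).

*(b) The negative class.* Suppose that t = 1, or that (I_{t−1}) holds. Then every copy of Z₀ has q ≤ 1/2 when f_t is built. Therefore S₀(⊖) ≥ 50βnΛ²/K, while for large Λ the other words contribute at most 2βnΛ²/K to S₀. This gives

$$S_0=\Theta(n\Lambda^2/K),\qquad S_0(\ominus)/S_0\ge 1/2,\qquad S_0(\oplus)/S_0\le 1/25. \tag{4}$$

The corpus has O(n) documents. The copies of A in P give Σq ≥ n/β, and the copies of Z₀ give Σ(1−q) ≥ n/(2βK). Hence

$$|\lambda_0|\le\ln K+O(1). \tag{5}$$

In (c) and (d) we verify (I_t) for the gate documents. We also show that

$$\lambda(\oplus)\ge1,\quad \lambda(\ominus)\le-1,\quad \lambda(\mathit{tag})\ge-O(1),\quad |\lambda(w)|=O_K(\ln\Lambda)\ \text{ for all other } w. \tag{6}$$

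*(c) The first iteration.* Here class 1 consists of P alone, so S₁ = Θ_K(nΛ). By (4), ln(S₀/S₁) = ln Λ + O_K(1).

At least half the words of each positive document are ⊕, and S₁ ≤ 2W_P+1. Thus S₁(⊕)/S₁ ≥ 1/4. Also S₁(⊖)/S₁ = 1/S₁ ≤ 1/10. Together with (4), these give the first two bounds of (6). The third follows from S₁(*tag*) ≥ n/β and S₀(*tag*) = O(n).

Let w be a word with two supplies. Its class 1 carrier is in P. Its class 0 carrier is not left out, because the start is admissible. By (a), both counts of w lie between constant multiples of n times its smaller and its larger supply. Therefore

$$\lambda(w)=\ln\Lambda+O_K(1).$$

For *hold*, the two counts are Θ(nΛ^{−2L}) and Θ(n), so

$$\lambda(\mathit{hold})=(1-2L)\ln\Lambda+O_K(1).$$

This completes (6).

A document x_ḡ contains only words with two supplies, so its score is at least ln Λ − O_K(1). A document x_g has at most L words, one of which is *hold*, so its score is at most −L ln Λ + O_K(1). Since σ_g(1) = 0, both satisfy (I₁) for large Λ.

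*(d) Later iterations.* Assume (I_{t−1}). In this part all literals are evaluated at time t−1.

The copies of Z₁ contribute at least nΛ²/(2βK) to S₁(⊕). Words other than ⊕ contribute at most O(K^{−J}nΛ²/K) + O_K(nΛ) to S₁. For large K and Λ, it follows that S₁(⊕)/S₁ ≥ 9/10 and S₁ = Θ(nΛ²/K). With (4), this gives the first two bounds of (6), and also

$$\lambda(w)=\ln\frac{S_1(w)}{S_0(w)}+O(1)\quad\text{for every } w.$$

The bound for *tag* follows as before. Both counts of *hold* are Θ(n), so λ(*hold*) = O(1).

Let w have two supplies, the smaller being s. By (a), w occurs O(nK^J s) times in the corpus. Each posterior is within K^{−J} of its intended label. So documents whose intended label is not c contribute only O(ns) to S_c(w). Up to constant factors, we may therefore compute both counts from the intended labels. This gives

$$\lambda(\mathit{up})=\ln K+O(1),\qquad \lambda(\mathit{down})=-\ln K+O(1),$$

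and |λ(w)| ≤ J ln K + O(1) for each word w of a gate. This completes (6).

Now consider a document x_g. By (3), S₀(a_g) = Θ(nK^Jα_g).

- If no trigger of g is on, then S₁(a_g) = Θ(nα_g). Indeed, the only gate document containing a_g that can have intended label 1 is x_g. If g is a latch, it is one of its own triggers and so is off. If not, the load of x_g is at most α_g by (1).
- If some trigger is on, then (2) and (3) give S₁(a_g) = Θ(nK^vα_g) for some v ∈ [1,J].

Setting v = 0 in the first case, we have λ(a_g) = (v−J) ln K + O(1).

The same reasoning applies to e_g with the classes exchanged. We have S₁(e_g) = Θ(nK^Jμ_g) and S₀(e_g) = Θ(nK^{v′}μ_g). Here v′ = 0 if all guards are on, by (1), and v′ ∈ [1,J] otherwise, by (2) and (3). So λ(e_g) = (J−v′) ln K + O(1).

Apart from the O(1) terms, the copies of a_g, e_g and *down* contribute to the score of x_g the amount

$$\ell_g\big[2(v-J)+2J(J-v')-(2J^2-2J+1)\big]\ln K=\ell_g\,(2v-1-2Jv')\ln K. \tag{7}$$

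The factor 2v−1−2Jv′ is at least 1 if some trigger and all guards are on. In every other case it is at most −1.

The rest of the score comes from at most deg(g)−1 wire words, from *hold*, from λ₀, and from an O(1) term for each word occurrence. By (5), its absolute value is at most

$$\deg(g)\,J\ln K+O(J^2\ell_g)\le \tfrac12\,\ell_g\ln K,$$

once K is large in terms of β and H. So the score has the sign prescribed by σ_g(t), and absolute value at least (ℓ_g/2) ln K ≥ J ln K.

For x_ḡ, the supplies of the words ā_g, ē_g and *up* are exchanged relative to a_g, e_g and *down*. The intended labels of the gate documents containing ā_g and ē_g are complemented. The same calculation gives the negative of (7), with v and v′ obeying the same conditions, and the same bound on the rest.

*(e) The remaining documents.* By (5) and (6), the score of A is at least Λ − O_K(1). The class 1 carriers and Z₁ have scores at least Λ² − O_K(Λ ln Λ). The class 0 carriers and Z₀ have scores at most −Λ² + O_K(Λ ln Λ). For large Λ, all these scores exceed Λ/2 ≥ J ln K in absolute value, which completes (I_t). Gate documents have scores of absolute value O_K(ln Λ) < Λ/2, which gives part 2. □

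**Proof.** (Theorem 1) Put

$$h=\lceil 18/\eta\rceil,\qquad H=15+2h,\qquad \beta=\lceil 8\kappa/\min(\nu,1-\nu)\rceil.$$

Choose K ≥ 5/δ and then Λ as in Lemma 5. Let b = K^h and k = ⌈log_b T⌉. Constants in this proof may depend on η, δ, ν and κ, but not on T.

Take the clock with these parameters and attach a ladder to done_k. The network is (K,H)-graded and has O(k) gates. Let T\* be the first time at which o is on. By Lemma 4, T\* is finite and T\* > τ_k ≥ T. The state of the network changes at every step before T\*, since otherwise it would stay fixed with o off.

Before rescaling, the clock has total weight O(W_k), and its smallest weight is K^{−9}/b. After rescaling, every gate, and hence every document of Section 4.3, has weight

$$\Omega(1/W_k)=\Omega\big(b^{-k(1+9/h)}\big)=\Omega\big(T^{-1-\eta/2}\big).$$

There are O(k) words and documents, and their lengths are bounded by a constant.

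Let D give probability ν to the positive class, and let it be proportional to the weights within each class. Each class has total weight between 1 and 2.

Let P′ be P with the spies removed. It is an independent sample of size at least n/2. Each document that can occur in P, P′ or M has expected count Ω(nT^{−1−η/2}) there. If n ≥ CT^{1+η} with C large, Lemma 6 and a union bound show that, with probability at least 1−δ, all these O(ln T) counts are within a factor 2 of their means. By the choice of β, both (P,M) and the corpus with the spies moved are then β-typical.

The start of I-EM is admissible, so Lemma 5 applies to I-EM and to the first run of S-EM. Every spy contains ⊕. By part 2 of the lemma, every document without ⊕ falls below the threshold. Hence the second run of S-EM also has an admissible start.

Take B = x_ō, whose true label is 0. For both procedures, A is always classified correctly, and B is misclassified exactly when t < T\*. The documents other than A and B have probability at most 5/K ≤ δ. This proves parts 1 and 2. At each step before T\* some gate changes, and the posterior of one of its documents moves by at least 1−2/K. This proves part 3. Taking B = x_o gives the second distribution. □

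**Proof.** (Proposition 2) Let θ_t be the parameters of f_t, and define

$$\mathcal L(\theta)=\sum_{w,c}\ln \Pr\nolimits_\theta[w\mid c]+\sum_{x\in P}\ln\Pr\nolimits_\theta[x,1]+\sum_{x\in M}\ln\Pr\nolimits_\theta[x],$$

where Pr_θ[x,c] = Pr_θ[c] ∏_w Pr_θ[w|c]^{N(w,x)} and Pr_θ[x] is its sum over c. The parameters θ_{t+1} maximize

$$\mathcal L(\theta)-\sum_{x\in M}\mathrm{KL}\big(q^t_x\,\|\,\Pr\nolimits_\theta[1\mid x]\big),$$

and the divergences vanish at θ = θ_t. By Pinsker's inequality,

$$\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\ge 2\sum_{x\in M}(q^{t+1}_x-q^t_x)^2.$$

Every parameter of θ₁ is at least 1/R, so 𝓛(θ₁) ≥ −R ln R. Since 𝓛 ≤ 0, summing over t gives the result. □

**Proof.** (Theorem 3) Fix a deterministic one-tape machine that decides a PSPACE-complete language in linear space. We may assume that it accepts at the leftmost cell and that halting configurations do not change.

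For a given input, encode configurations cell by cell in r bits, with r linear in the input length. One step of the machine is then a map Φ in which every output bit depends on O(1) input bits and every input bit affects O(1) output bits. Let bit 1 indicate acceptance. Complement the bits that equal 1 in the initial configuration, so that this configuration becomes zero. The machine halts within 2^r steps.

Take the clock with b = 4 and k = r+1. By Lemma 4, level 1 runs 4^r times. In each run, p_{1,1}, p_{1,3}, p_{1,5} and p_{1,7} emit four pulses in order. Each pulse lasts six steps, and consecutive pulses are at least six steps apart. Copy each of the four signals through a binary tree of depth ⌈log₂ r⌉, giving each child K^{−3} times the weight of its parent. Each bit j then has its own four leaves. All leaves have the same weight ω and the same delay.

For each j add two latches U_j and V_j of weight ωK^{−3}.

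- The guard of U_j is the complement of pulse 1. For each term of a disjunctive normal form of Φ_j(V₁,…,V_r), the latch U_j has a trigger gate computing the AND of that term and pulse 2.
- The guard of V_j is the complement of pulse 3. It has a trigger gate computing the AND of U_j and pulse 4.

Give these AND gates weight ωK^{−6}.

The four pulses in turn clear U, write Φ(V) into U, clear V, and write U into V. So each run of level 1 performs one step of the machine, and V₁ is on at some time exactly when the machine accepts. Attach a ladder to V₁. The network has O(r) gates, with bounded degrees and bounded numbers of inputs. It is (K,17)-graded for every large enough constant K.

Apply Section 4.3 with β = 2, B = x_ō, and constants K ≥ 5/δ and Λ as in Lemma 5. The weights are rational, with a common denominator n₀ of O(r) bits. Let n = C′rn₀ for a large constant integer C′. Put n·m(x) copies of each document x in M, and the same number of copies of each positive document in P. This frequency table can be computed in polynomial time, and its documents have bounded length.

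By Lemma 5, if the machine accepts, then I-EM classifies both A and B correctly at all late iterations. If it rejects, then I-EM misclassifies B at every iteration. The document B makes up at least 1/2−δ of M, and the documents other than A and B make up at most δ. This proves the hardness.

For S-EM, every positive document has at least C′r copies in P. By Lemma 6, with probability at least 1−δ no document loses more than half of these copies to the spies. The corpus with the spies moved is then 2-typical. As in the proof of Theorem 1, the second run has an admissible start, and so has the same outcome. □
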